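# Improving an imperfect simulation model in polynomial time: closed and open simulators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simulator and a real system are hierarchical interaction models with $p$-smooth components, $p\ge1$, and each component of the simulator is wrong by at most $\alpha$. We ask how far experiments can reduce the resulting error of order $\alpha$ in time polynomial in $1/\alpha$. If the simulator is *open*, so that its intermediate quantities can be read, a linear estimate reaches root mean squared error $O(\alpha^p)$. It needs $\alpha^{-\kappa}$ experiments, with $\kappa$ independent of the input dimension $d$. Assuming that local pseudorandom generators with polynomial stretch exist, we show that this error is optimal in the worst case, and that it stays of order $\alpha$ if the simulator is *closed* and returns only its output. The lower bounds allow $\alpha^{-\gamma}$ adaptively chosen noise-free experiments. They require level at least three, $d>\gamma p^3$, and a sufficiently large fixed number of summands and smoothness constant. For low-degree polynomial estimates with nonadaptive design they need no complexity assumption. Under similar conditions we find the best polynomial-time $L_1$ rate for the output density, up to a logarithmic factor.

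## 1 Introduction

The aim of this article is to determine how much of the error of a computer model can be removed by real experiments when the correction has to be computed in polynomial time.

Kersting and Kohler (see also Götz, Kersting and Kohler 2021) fit one neural network to $L$ runs of a simulator $m$ and a second one to its residuals in $n$ experiments. Suppose that $m$ and $(m^*-m)/\alpha$ are hierarchical interaction models of order $d^*$, where $m^*$ describes the real system. Then their mean squared prediction error is at most a constant times

$$\sigma^2+\alpha^2(\log n)^3n^{-\frac{2p}{2p+d^*}}+(\log L)^3L^{-\frac{2p}{2p+d^*}},\tag{1}$$

where $\sigma^2$ is the noise variance. The exponents do not involve $d$. However, the estimate requires global minima of nonconvex least squares problems.

We show that the computable improvement depends on whether one may look inside the simulator. Under the conditions of Corollary 1, the best root mean squared error from an efficient estimate has exact order $\alpha$ for a closed simulator and $\alpha^p$ for an open one. Both orders persist over a range of sample sizes in which, for $p>1$, unrestricted least squares does better by a power of $\alpha$.

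The exponent $p$ has a simple origin. A $p$-smooth component reacts to an error of size $\alpha$ in its argument like a polynomial, up to a remainder of size $\alpha^p$. The polynomial part can be learned by linear regression once the approximate argument is known. The remainder can carry a pseudorandom function.

**Earlier work.** Additive correction of a simulator is the approach of Kennedy and O'Hagan (2001) and Kohler and Krzyżak (2021). Strong and Oakley (2014) and Sargsyan, Huan and Najm (2019) place the discrepancy inside the model. Our results give a computational reason for doing so. Hierarchical interaction models and their statistical rates are due to Kohler and Krzyżak (2017) and Bauer and Kohler (2019). Wu and Maggioni (2026) give efficient estimates for a special compositional model. Wies, Levine and Shashua (2023) show that *exact* intermediate values can make hard problems learnable.

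The use of pseudorandomness against learning goes back to Valiant (1984). The closest lower bounds are those of Daniely and Vardi (2021), based on local generators, and of Chen et al. (2022), which include label queries. Both concern networks in growing dimension. Here the dimension and the architecture are fixed, and the bounds are matched up to constants. We borrow from these papers the idea of switching a function off where a discrete encoding fails. Lemma 3 combines the hybrid argument of Goldreich, Goldwasser and Micali (1986) with a product construction like that of Siegel (2004).

**Limits of the results.** The lower bounds are asymptotic worst-case statements, and they use a number of summands that is exponential in $d$. For open simulators we find the exact order only above a stated sample size.

## 2 Mathematical description of the problem

- The input $X$ takes values in $[0,1]^d$ and has a known distribution. The outcome is $Y=m^*(X)+\xi$, with $\mathbf E\{\xi|X\}=0$ and $\mathbf E\xi^2\le\sigma^2$.
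- A simulator computes $m:[0,1]^d\to\mathbb R$. Its accuracy $\alpha\in(0,1/2]$, defined in Section 3, is known.
- The risk of an estimate is $\mathcal R(\hat m)=\mathbf E\int|\hat m-m^*|^2\,d\mathbf P_X$.

The lower bounds concern $\sigma=0$ and two classes of estimates.

- An **efficient estimate** is a family of Boolean circuits, one for each $\alpha$, whose size is bounded by a fixed power of $1/\alpha$. A circuit may depend arbitrarily on $\mathbf P_X$ and on the parameters of the model class. It reads random bits and independent copies of $X$, and it may call the simulator freely. It makes at most $n$ experiments, each at one of these copies or at a point of $[0,1]^d$ computed from earlier answers. Afterwards it receives a point $x$ and returns $\hat m(x)$. Real numbers are passed by their leading binary digits. This covers all randomized algorithms with running time polynomial in $1/\alpha$.
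- A **polynomial estimate of degree $D$** chooses its $n$ design points, possibly at random, before any experiment. Its value $\hat m(x)$ is a polynomial of degree at most $D$ in the outcomes. The coefficients may depend arbitrarily on $x$, the design and everything the simulator reveals.

For efficient estimates we use the following hypothesis.

**(A)** *There are $t_0\in\mathbb N$, $\tau_0>1$ and maps $G_k:\{0,1\}^k\to\{0,1\}^{\lceil k^{\tau_0}\rceil}$ in which each output bit depends on at most $t_0$ input bits. Circuits of size polynomial in $k$ distinguish the image of a uniform string from a uniform string only with advantage $k^{-\omega(1)}$.*

This is the usual assumption of a local pseudorandom generator with polynomial stretch; see Goldreich (2000), Applebaum and Lovett (2018) and Jain, Lin and Sahai (2021). It is unproved.

## 3 Imperfect hierarchical interaction models

Let $p\ge1$ and $q=\lceil p\rceil-1$. We call a function $(p,C)$-smooth if its partial derivatives of orders $0,\dots,q$ are bounded by $C$ and those of order $q$ are Hölder continuous with exponent $p-q$ and constant $C$. The same definition is used for densities, with any $r>0$ in place of $p$. Fix $d,d^*,K,l$ and $C$.

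- A model of level $0$ has the form $f(a_1^Tx,\dots,a_{d^*}^Tx)$, with $\|a_j\|_\infty\le C$.
- A model of level $j+1$ has the form $\sum_{i=1}^Kf_i(m_{i,1}(x),\dots,m_{i,d^*}(x))$, where the $m_{i,1},\dots,m_{i,d^*}$ are models of level $j$.
- The functions $f,f_i:\mathbb R^{d^*}\to\mathbb R$ at all levels are the *components*. They are $(p,C)$-smooth.
- The arguments at which the components are evaluated are the *intermediate quantities* $v_1(x),\dots,v_S(x)$.

The simulator $\mathcal M$ and the real system $\mathcal M^*$ are models of level $l$, with functions $m$ and $m^*$.

- They are **$\alpha$-close** if corresponding components and corresponding vectors $a_j$ differ by at most $\alpha$ in the supremum norm.
- They are **smoothly $\alpha$-close** if, in addition, $(f^*-f)/\alpha$ is $(p,C)$-smooth for every component $f$.
- A **closed** simulator returns $m(x)$. An **open** simulator also returns the intermediate quantities and, if $p>1$, the gradients of the components at their arguments.

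Constants denoted by $c$ or $c_j$ are positive and do not depend on $\alpha$, $n$ or the particular models. The value of $c$ may change between occurrences. All components are Lipschitz, so induction over the levels shows that $\alpha$-close models satisfy

$$|v_u|\le c_1,\qquad|v_u^*-v_u|\le c_1\alpha,\qquad|m^*-m|\le c_1\alpha\quad\text{on }[0,1]^d.\tag{2}$$

## 4 Definition of the estimates

Let the simulator be open, and let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$.

- Given a feature vector $\phi$ with $\|\phi(x)\|^2\le R$ and a step size $0<\lambda\le1/(2R)$, set $\theta_1=0$ and
$$\theta_{i+1}=\theta_i+\lambda\big(Y_i-m(X_i)-\theta_i^T\phi(X_i)\big)\phi(X_i),\qquad\hat m_n=m+\frac1n\sum_{i=1}^n\theta_i^T\phi.$$

- **First choice of features.** Let $z_u(x)$ be $v_u(x)$ rounded to a multiple of $\alpha$, and put
$$J=d^*(1+q+\dots+q^l).$$
Use all functions $x^\mu\,\mathbf 1\{z_u(x)=\zeta_u\text{ for all }u\in U\}$. Here $U\subseteq\{1,\dots,S\}$ has at most $J$ elements, $|\mu|\le q^{l+1}$, and the $\zeta_u$ are multiples of $\alpha$ bounded by $c_1+1$. There are at most $c\alpha^{-J}$ features.

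- **Second choice of features**, for $p>1$. Let $v_f(x)\in\mathbb R^{d^*}$ be the argument of the component $f$. Let $D_f(x)$ be the derivative of the simulator's output with respect to a number added to the value of $f$. Define $D_a(x)$ in the same way for each linear form $a^Tx$. Both are bounded products of partial derivatives of components. Cover $[-c_1,c_1]^{d^*}$ by disjoint cubes $Q$ of side $n^{-1/(2p+d^*)}$ with centers $\zeta_Q$. Use all functions
$$D_f(x)\,(v_f(x)-\zeta_Q)^\nu\,\mathbf 1\{v_f(x)\in Q\}\quad(|\nu|\le q)\qquad\text{and}\qquad D_a(x)\,x_j.$$

In both cases only a bounded number of features is nonzero at any point, so $R$ is a constant.

For the density $g$ of $Y$, put $\epsilon=\alpha$ for a closed simulator and $\epsilon=\alpha^p$ for an open one. We keep this notation throughout. Let

$$\rho=\min\Big\{n^{-\frac r{2r+1}},\ (\epsilon^2/n)^{\frac r{2r+3}},\ \epsilon^{\frac r{r+1}}\Big\}.$$

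- For a closed simulator set $\tilde m=m$. For an open one, let $\tilde m$ be the first estimate above, computed with $\lambda=1/(2R)$ from $\lfloor n/2\rfloor$ observations and clipped to $[-KC,KC]$. Let $I$ index the unused observations.
- Let $W$ be a Lipschitz, piecewise polynomial kernel on $[-1,1]$ with integral one and vanishing moments of orders $1,\dots,\lceil r\rceil-1$. Put $h=\rho^{1/r}$ and $W_h=W(\cdot/h)/h$.
- With $N=\lceil h^{-2r-1}\rceil$ further inputs $X_i'$, define
$$\hat g(y)=\frac{w_1}N\sum_{i=1}^NW_h(y-\tilde m(X_i'))+\frac{w_2}{|I|}\sum_{i\in I}\big(W_h(y-Y_i)-w_1W_h(y-\tilde m(X_i))\big).$$
Here $(w_1,w_2)$ is $(0,1)$, $(1,1)$ or $(1,0)$, according to whether the first, second or third term in $\rho$ is smallest.

These three cases are known devices: the ordinary kernel estimate, a two-level estimate as in Giles, Nagapetyan and Ritter (2015), and the surrogate estimate of the papers cited for (1).

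## 5 Main results

**Theorem 1.** *Let the simulator be open and let $\mathbf P_X$ be arbitrary.*

*(a) For $\alpha$-close models, the first choice of features gives*
$$\mathcal R(\hat m_n)\le c_2\Big(\alpha^{2p}+\lambda\sigma^2+\frac{\alpha^{-J}}{\lambda n}\Big).$$
*For suitable $\lambda$ this is $O(\alpha^{2p})$ if $\sigma=0$ and $n\ge\alpha^{-J-2p}$, and also if $\sigma\le1$ and $n\ge\alpha^{-J-4p}$.*

*(b) For $p>1$ and smoothly $\alpha$-close models, the second choice of features with $\lambda=1/(2R)$ gives, for every $n$,*
$$\mathcal R(\hat m_n)\le c_3\Big(\sigma^2+\alpha^2n^{-\frac{2p}{2p+d^*}}+\alpha^{2\min\{p,2\}}\Big).$$

*Both estimates have degree one. If $\sigma=0$, $\lambda=1/(2R)$ and $n$ is at most a power of $1/\alpha$, they have efficient implementations with the same bounds up to constants.*

**Theorem 2.** *Let $X$ be uniform on $[0,1]^d$, $\sigma=0$, $l\ge3$ and $\gamma,\eta>0$. There are constants $C_0$, $K_0$ and $c_4$ such that the following holds for $C\ge C_0$ and $K\ge K_0$. Let $\hat m$ use $n\le\alpha^{-\gamma}$ experiments, and suppose that either*

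- *(A) holds and $\hat m$ is efficient, or*
- *$\hat m$ is a polynomial estimate of degree at most $\alpha^{-c_4}$.*

*Then, for all sufficiently small $\alpha$:*

*(a) If $d>\gamma p^3$, there are $\alpha$-close models with*
$$\mathcal R(\hat m)\ge c_5\,\epsilon^2.$$
*For an open simulator, $d>\gamma p^2$ suffices.*

*(b) For every $d$, there are smoothly $\alpha$-close models with*
$$\mathcal R(\hat m)\ge c_5\,\epsilon^2\,\alpha^{2\gamma p^3/d+\eta}.$$

*In the open case the bounds hold even if the estimate is given a complete description of the simulator.*

Combining (2) with parts (a) of the two theorems gives the exact orders.

**Corollary 1.** *Let $X,\sigma,l,C,K$ be as in Theorem 2, let $d>\gamma p^3$, and let $\alpha^{-J-2p}\le n\le\alpha^{-\gamma}$. Under (A), as $\alpha\to0$, the smallest worst-case risk of an efficient estimate over $\alpha$-close models has order*
$$\alpha^2\ \text{ for a closed simulator},\qquad\alpha^{2p}\ \text{ for an open simulator}.$$
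*The same holds without (A) for polynomial estimates of degree at most $\alpha^{-c_4}$.*

**Remark 1.** The obstacle is computational. The least squares estimate of Bauer and Kohler (2019) has risk $O((\log n)^3n^{-2p/(2p+d^*)})$ without any simulator. For $p>1$ this is smaller than $\alpha^{2p}$ by a power of $\alpha$ throughout the range of Corollary 1.

**Remark 2.** In the closed case of Theorem 2(b), we have $m=0$ and $(m^*-m)/\alpha$ is a hierarchical interaction model, as assumed for (1). Take $n=\lfloor\alpha^{-\gamma}\rfloor$, $L$ a large power of $n$, $d>p^2(2p+d^*)$ and $K$ large. Under (A), no efficient estimate then attains (1) with a closed simulator. With an open simulator and smoothly close models, Theorem 1(b) attains this bound without logarithms, until it reaches $\alpha^{2\min\{p,2\}}$.

**Remark 3.** For $p=1$ the threshold $d>\gamma$ is sharp. If $\gamma>d$, experiments on a grid give an error of order $\alpha^{\gamma/d}=o(\alpha)$.

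**Theorem 3.** *Let $\sigma=0$, $r>0$ and $2\le n\le\alpha^{-\gamma}$. Consider $\alpha$-close models for which $Y$ has an $(r,C)$-smooth density $g$.*

*(a) The estimate $\hat g$ has an efficient implementation, and for every $\mathbf P_X$,*
$$\mathbf E\int|\hat g-g|\le c_6\,\rho.$$
*For an open simulator we assume here that $n\ge\alpha^{-J-2p}$.*

*(b) Assume (A), $l\ge3$, $\gamma\ge p$ and $d>1+\gamma p^3$, and let $C$ and $K$ be sufficiently large. There are input distributions, depending on $\alpha$ and $n$, such that every efficient density estimate $\tilde g$ satisfies, for all sufficiently small $\alpha$,*
$$\sup\ \mathbf E\int|\tilde g-g|\ge\frac{c_7\,\rho}{\sqrt{\log(1/\alpha)}}.$$
*The supremum is over the models under consideration.*

## 6 Application to an example

Assume (A), and take $p=r=2$, $d^*=1$, $l=3$, $d=66$ and $\sigma=0$, with $C$ and $K$ large. Then $J=4$. For $n=\alpha^{-8}$, the best worst-case orders for efficient estimates are as follows. The last column is up to a logarithmic factor.

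| simulator | root mean squared error | $L_1$ error of the density |
|---|---|---|
| closed | $\alpha$ | $\alpha^{16/5}$ |
| open | $\alpha^2$ | $\alpha^{24/7}$ |

Since $\alpha^{16/5}=n^{-2/5}$, the closed simulator does not improve the exponent of the ordinary kernel estimate, whereas the open one does.

A gap also appears with far fewer experiments. For smoothly close models and $n=\alpha^{-2}$, an open simulator gives root mean squared error $O(\alpha^{9/5})$. With a closed simulator, efficient estimates cannot get below order $\alpha^{5/4}$.

## 7 Proofs

### 7.1 Proof of Theorem 1

The first lemma is the standard analysis of the Widrow–Hoff recursion; see Cesa-Bianchi, Long and Warmuth (1996).

**Lemma 1.** *If $|m^*-m-\theta^T\phi|\le b$ on $[0,1]^d$, then*
$$\mathcal R(\hat m_n)\le2b^2+2\lambda R\sigma^2+\frac{2\|\theta\|^2}{\lambda n}.$$

*Proof.* Put $u_i=(\theta_i-\theta)^T\phi(X_i)$ and $e_i=(m+\theta_i^T\phi-m^*)(X_i)$. Since $|u_i-e_i|\le b$, we have $2u_ie_i\ge e_i^2-b^2$. Moreover, $\theta_{i+1}=\theta_i-\lambda(e_i-\xi_i)\phi(X_i)$, and $\xi_i$ is centered given $X_i$ and $\theta_i$. Hence
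$$\mathbf E\|\theta_{i+1}-\theta\|^2\le\mathbf E\|\theta_i-\theta\|^2-\lambda(\mathbf Ee_i^2-b^2)+\lambda^2R(\mathbf Ee_i^2+\sigma^2).$$
Use $\lambda R\le1/2$ and sum over $i$. Jensen's inequality gives $\mathcal R(\hat m_n)\le n^{-1}\sum_i\mathbf Ee_i^2$, and the claim follows. $\square$

**Lemma 2.** *For $\alpha$-close models and the first choice of features, there is a vector $\theta$ with $\|\theta\|_\infty\le c$ and $|m^*-m-\theta^T\phi|\le c\alpha^p$.*

*Proof.* Say that a function has type $(j,D)$ if it is a sum of at most $c$ terms
$$H\big((z_u(x))_{u\in U}\big)\,x^\mu,\qquad|U|\le j,\quad|\mu|\le D,\quad|H|\le c.$$
Types add under multiplication. Each linear form of $\mathcal M^*$ has type $(0,1)$.

Consider a component $f^*$ with argument $v^*\in\mathbb R^{d^*}$. Let $z$ be the corresponding vector of rounded simulator values. By (2), $\|v^*-z\|\le c\alpha$, so Taylor's theorem gives
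$$f^*(v^*)=\sum_{|\nu|\le q}\frac{\partial^\nu f^*(z)}{\nu!}(v^*-z)^\nu+O(\alpha^p).$$
Suppose each coordinate of $v^*$ is within $c\alpha^p$ of a function of type $(j,D)$. Substitute these functions for $v^*$ on the right. All quantities are bounded, so the sum changes by $O(\alpha^p)$. The result has type $(d^*+qj,\,qD)$, because apart from the substituted factors it involves only the $d^*$ coordinates of $z$. Summing $K$ such expressions preserves the type.

After $l+1$ steps, $m^*$ is within $c\alpha^p$ of a function of type $(J,q^{l+1})$. The same argument applies to $m$. Functions of this type have the form $\theta^T\phi$ with bounded coefficients. $\square$

Since $\|\theta\|^2\le c\alpha^{-J}$, the two lemmas prove (a). The two special cases use $\lambda=1/(2R)$ and $\lambda=\alpha^{2p}/(2R)$.

For (b), put $p'=\min\{p,2\}$, and write $f^*=f+\alpha e_f$ and $a^*=a+\alpha b_a$. The gradient of $f$ is Hölder continuous of order $p'-1$, and $e_f$ is Lipschitz. By (2),
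$$f^*(v_f^*)-f(v_f)=\alpha e_f(v_f)+\nabla f(v_f)^T(v_f^*-v_f)+O(\alpha^{p'}).$$
Induction over the levels and the chain rule give
$$m^*(x)-m(x)=\alpha\sum_fD_f(x)\,e_f(v_f(x))+\alpha\sum_aD_a(x)\,b_a^Tx+O(\alpha^{p'}).$$
Replace $e_f$ on each cube by its Taylor polynomial of degree $q$. This yields a vector $\theta$ with
$$\|\theta\|^2\le c\alpha^2n^{d^*/(2p+d^*)},\qquad b\le c\big(\alpha n^{-p/(2p+d^*)}+\alpha^{p'}\big).$$
Lemma 1 proves (b).

For an efficient implementation, replace the mesh widths and $\lambda$ by powers of two within a factor of two. Round inputs, outcomes and simulator answers to a precision equal to a sufficiently high power of $\alpha$. The approximations above hold at the rounded input with the rounded simulator values, and $m^*$ is Lipschitz. Thus only the constants change. The recursion can then be carried out exactly with polynomially many digits. $\square$

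### 7.2 Two auxiliary constructions

Write $[k]=\{0,\dots,k-1\}$. Fix $\tau\in\mathbb N$ and put $M=k^\tau$.

**Lemma 3.** *There are $t\ge2$ and, for all large $k$, maps $\Gamma_1,\dots,\Gamma_t:[M]\to[k]$ and a Boolean function $\Pi$ of $t^d$ bits for which the following holds. For $T$ uniform on $\{0,1\}^{[k]^d}$, consider the array*
$$F_T(i)=\Pi\Big(\big(T(\Gamma_{\omega_1}(i_1),\dots,\Gamma_{\omega_d}(i_d))\big)_{\omega\in\{1,\dots,t\}^d}\Big),\qquad i\in[M]^d.$$

*(a) Under (A), the choice can be made so that, for each fixed polynomial size bound, circuits distinguish $F_T$ from a uniform array with advantage $o(1)$, uniformly over the circuits.*

*(b) Without (A), the choice can be made so that any $\lfloor\sqrt k\rfloor$ entries of $F_T$ are independent and uniform.*

*Proof.* Suppose $G:\{0,1\}^{[k]}\to\{0,1\}^{[M]}$ has the form
$$G(y)_i=P(y_{\Gamma_1(i)},\dots,y_{\Gamma_t(i)}).$$
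Apply $G$ to all lines of $T$ parallel to the first axis, then to all lines of the result parallel to the second axis, and so on. The final array has the stated form, with $\Pi$ a nested composition of copies of $P$.

(a) Compose the generators in (A) a fixed number of times. This gives a pseudorandom generator of constant locality $t$ with at least $k^{\tau+1}$ outputs. There are only $2^{2^t}$ predicates, so for large $k$ at least $M$ outputs use the same one. These outputs define $G$.

For $0\le j\le d$, start from a uniform array on $[M]^j\times[k]^{d-j}$ and apply the last $d-j$ steps. The cases $j=0$ and $j=d$ are the two distributions to be compared. To pass from $j-1$ to $j$, replace at most $M^d$ independent outputs of $G$ by uniform strings, one at a time. The remaining steps have circuits of polynomial size. The total advantage is therefore at most $dM^dk^{-\omega(1)}$.

(b) Let $P$ be parity, let $t=4\tau+1$, and draw all $\Gamma_s(i)$ independently and uniformly. A sum of $j$ given rows of the linear map $G$ can vanish modulo two only if at least half of their $jt$ draws repeat an earlier draw. For $j\le\sqrt k$ this has probability at most $2^{jt}(t/\sqrt k)^{jt/2}$. For large $k$,
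$$\sum_{j\ge1}\big(M2^t(t/\sqrt k)^{t/2}\big)^j<1.$$
Hence some choice makes any $\lfloor\sqrt k\rfloor$ rows linearly independent.

If $I_1,\dots,I_d\subseteq[M]$ have at most this size, the restriction of $F_T$ to $I_1\times\dots\times I_d$ is the image of $T$ under a tensor product of surjective linear maps. It is therefore uniform. $\square$

Fix a piecewise polynomial $\varphi:\mathbb R\to[0,1]$ with rational coefficients and knots and with $q+1$ continuous derivatives. Let it equal one on $[-\frac14,\frac14]$ and vanish outside $(-\frac12,\frac12)$. For a constant $C_0$, every function

$$u\mapsto\sum_{j\in\mathbb Z}y_j\,\varphi\Big(\frac{u-u_0}\delta-j\Big),\qquad0<\delta\le1,\quad|y_j|\le\delta^p,\tag{3}$$

is $(p,C_0)$-smooth. Indeed, its $i$-th derivative is bounded by $c\delta^{p-i}$ for $i\le q+1$, and
$$\min\{\delta^{p-q},\,\delta^{p-q-1}|u-u'|\}\le|u-u'|^{p-q}.$$
Enlarge $C_0$ so that $C_0\ge1$ and $\iota(u)=u\varphi(u/8)$ is also $(p,C_0)$-smooth. This function is the identity on $[-2,2]$.

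Divide $[0,1]^d$ into $M^d$ equal cells, and let $i(x)$ be the index of the cell containing $x$. The *core* of cell $i$ is the set on which $|Mx_j-i_j-\frac12|\le\frac18$ for all $j$. The cores have total volume $4^{-d}$.

**Lemma 4.** *Let $k$ be large, $l\ge3$, $C\ge C_0$ and $K\ge t^d+1$. Let $\delta$ be the largest power of two not exceeding $k^{-d}M^{-p}$. Let $\beta$ and $A$ be powers of two with*
$$2^{t^d}\beta\le\delta^p,\qquad A\le\beta^p.$$
*There are models $\mathcal M_T$ with functions*

$$m_T(x)=A\,(-1)^{F_T(i(x))}\,\Psi(x).\tag{4}$$

*Here $\Psi$ does not depend on $T$, equals one on the cores, vanishes on a set of positive volume, and can be evaluated exactly at rational points in polynomial time. Moreover:*

*(i) $\mathcal M_T$ differs from $\mathcal M_0$, the model for $T\equiv0$, only in components. Each difference is bounded by $2^{t^d}\beta$ and is $2^{t^d}\beta\delta^{-p}$ times a $(p,C)$-smooth function.*

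*(ii) Setting two components of $\mathcal M_T$ to zero gives a model $\mathcal M_T^\circ$ whose function is zero. These components are bounded by $A$ and are $A\beta^{-p}$ times $(p,C)$-smooth functions.*

*Proof.* We take $d^*=1$ and $l=3$. Extra arguments can be ignored, extra summands set to zero, and extra levels filled with $\iota$.

*Level 0* supplies the coordinates $x_j=\iota(x_j)$.

*Level 1* supplies, for $\omega\in\{1,\dots,t\}^d$,
$$u_\omega(x)=\delta\sum_{j=1}^dk^{j-1}\sum_{i\in[M]}\Gamma_{\omega_j}(i)\,\varphi\big(Mx_j-i-\tfrac12\big),$$
and also
$$u_*(x)=\delta\sum_{j=1}^d\sum_{i\in[M]}\varphi(2Mx_j-2i-1).$$
For each $j$ the summand has the form (3), with width $1/M$ or $1/(2M)$. The required amplitude bounds are $\delta k^d\le M^{-p}$ and $\delta\le(2M)^{-p}$, and both hold for large $k$.

*Level 2.* Identify $[k]^d$ with $[k^d]$ through expansion in base $k$, and number the tuples $\omega$ by $e(\omega)\in[t^d]$. Put
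$$w(x)=\sum_\omega\beta2^{e(\omega)}\sum_{y\in[k^d]}T(y)\,\varphi\big(u_\omega(x)/\delta-y\big),$$
$$w'(x)=w(x)+\tfrac\beta2\chi(x),\qquad\chi(x)=\varphi\big(u_*(x)/\delta-d\big).$$
These are sums of at most $t^d+1$ components of the form (3), with width $\delta$.

*Level 3.* Read integers $b\in[2^{t^d}]$ as bit strings, and put
$$f(u)=A\sum_b(-1)^{\Pi(b)}\varphi\big(u/\beta-b-\tfrac12\big),\qquad m_T=f(w')-f(w).$$
The components $f$ and $-f$ have the form (3), with width $\beta$.

We verify (4) with $\Psi=\varphi((\chi-1)/2)$. If $\chi(x)=0$, then $w'(x)=w(x)$ and both sides vanish.

If $\chi(x)>0$, then $u_*(x)/\delta>d-\frac12$, so all $d$ summands of $u_*(x)$ are positive. With $i=i(x)$, this forces $|Mx_j-i_j-\frac12|<\frac14$ for every $j$. Thus $u_\omega(x)/\delta$ is the integer encoding $(\Gamma_{\omega_1}(i_1),\dots,\Gamma_{\omega_d}(i_d))$. It follows that $b=w(x)/\beta$ is an integer with $\Pi(b)=F_T(i)$. Therefore $f(w(x))=0$ and
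$$f(w'(x))=A(-1)^{F_T(i)}\varphi\big((\chi(x)-1)/2\big).$$

On the cores $\chi=1$, and hence $\Psi=1$. For $x_1\le1/(4M)$ we have $\Psi=0$. Only the components of $w$, and their copies in $w'$, depend on $T$. This gives (i). Removing $f$ and $-f$ gives (ii). $\square$

The point of (4) is that an experiment at *any* input reveals at most one entry of $F_T$. No experiment gives direct access to $T$.

### 7.3 Proof of Theorem 2

Let $k$ be the smallest integer with $M^d\ge6\alpha^{-\gamma}$. Then $k\asymp\alpha^{-\gamma/(\tau d)}$ and
$$\delta\asymp\alpha^{\gamma(p/d+1/\tau)}.$$
The real system is $\mathcal M_T$. The simulator is $\mathcal M_0$ in the open case and $\mathcal M_T^\circ$ in the closed case. In neither case does a call to the simulator reveal anything about $T$. In the open case the whole simulator is independent of $T$.

Choose $\beta$, and then $A$, as the largest powers of two allowed by this table.

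| case | $2^{t^d}\beta\le$ | $A\le$ |
|---|---|---|
| (a), open | $\alpha$ | $\beta^p$ |
| (a), closed | $\alpha^{1/p}$ | $\beta^p$ |
| (b), open | $\alpha\delta^p$ | $\beta^p$ |
| (b), closed | $\delta^p$ | $\alpha\beta^p$ |

In (a), the conditions on $d$ let us fix $\tau$ so large that $2^{t^d}\beta\le\delta^p$ for small $\alpha$. Lemma 4 shows that the models are $\alpha$-close, and $A\asymp\epsilon$.

In (b), fix $\tau\ge2\gamma p^2/\eta$. The models are smoothly $\alpha$-close, and
$$A^2\asymp\epsilon^2\delta^{2p^2}\ge c\,\epsilon^2\alpha^{2\gamma p^3/d+\eta}.$$

It remains to show that the risk, averaged over $T$, is at least $cA^2$. For any array $F$, define $m_F$ by (4) with $F$ in place of $F_T$. If $F$ is uniform, the experiments touch at most $n\le M^d/6$ cells. Given the course of the experiments, the entries of the other cells remain independent and uniform. This holds for adaptive designs as well.

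*Efficient estimates.* Use Lemma 3(a). Run the estimate with experiments answered by $m_F$, and draw an independent uniform test point $X$. Let $\mathcal E$ be the event that $X$ lies in a core and $\hat m(X)\,m_F(X)\le0$. For uniform $F$,
$$\mathbf P(\mathcal E)\ge\tfrac12\cdot\tfrac56\cdot4^{-d}.$$

Now fix all randomness other than $F$, including the test point. Then $\mathcal E$ is decided by a circuit with input $F$ and size polynomial in $k$. Experiments at computed points are answered from (4) in rational arithmetic. An experiment at a fixed copy of $X$ has two possible answers, which are stored in the circuit. Simulator calls are answered by zero in the closed case, and from the fixed piecewise polynomial description of $\mathcal M_0$ in the open case.

Apply Lemma 3(a) and average over the fixed randomness. For $F=F_T$ and small $\alpha$ we obtain $\mathbf P(\mathcal E)\ge4^{-d-1}$. On $\mathcal E$ the squared error is at least $A^2$, which proves the claim.

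*Polynomial estimates.* Use Lemma 3(b), and put $c_4=\gamma/(3\tau d)$. For fixed design and fixed $x$, the quantity $|\hat m(x)-m_F(x)|^2$ is a polynomial in the signs $(-1)^{F(i)}$. For small $\alpha$ its degree is at most $2\alpha^{-c_4}\le\lfloor\sqrt k\rfloor$. Its expectation is therefore the same for $F_T$ as for uniform $F$. In the core of an untouched cell that expectation is at least $A^2$. So the average risk is at least $\frac56\,4^{-d}A^2$. $\square$

### 7.4 Proof of Theorem 3

**(a)** By (2) or Theorem 1(a), $\mathbf E|\tilde m(X)-Y|^2\le c\epsilon^2$. The functions $g$ and $\hat g$ are supported in a fixed interval, and $\|W_h*g-g\|_1\le ch^r$. Also,
$$\|W_h(\cdot-u)-W_h(\cdot-u')\|_1\le\frac{c|u-u'|}h,\qquad\|W_h(\cdot-u)-W_h(\cdot-u')\|_2^2\le\frac{c|u-u'|^2}{h^3}.$$

If $w_2=1$, the conditional mean of $\hat g$ given $\tilde m$ is $W_h*g$. If $w_2=0$, it differs from $W_h*g$ by at most $c\epsilon/h$ in expected $L_1$ norm. Bound the fluctuations by the Cauchy–Schwarz inequality, and note that $(Nh)^{-1/2}\le h^r$. In the three cases, the total error is at most a constant times
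$$h^r+(nh)^{-1/2},\qquad h^r+\frac\epsilon{h\sqrt{nh}},\qquad h^r+\frac\epsilon h,$$
respectively. Each equals $2\rho$ in its own case. Since $N$ and $1/h$ are bounded by powers of $1/\alpha$ and $W$ is Lipschitz, rounding gives an efficient implementation.

**(b)** We combine the preceding construction with a random sign argument of the kind introduced by Bakhvalov (1959). Let $\varphi$ have in addition $\lceil r\rceil+1$ continuous derivatives. Use the models from Theorem 2(a) on the coordinates $x'=(x_2,\dots,x_d)$, so that $M^{d-1}\ge6\alpha^{-\gamma}$. Using $\iota$, add the summand $x_1$ to both the simulator and the real system. Thus
$$m^*(x)=x_1+A(-1)^{F(i(x'))}\Psi(x'),$$
where $A$ may be any power of two up to $\beta^p\asymp\epsilon$.

*Parameters.* Put
$$h_*=\rho^{1/r},\qquad B=\lceil1/h_*\rceil,\qquad h=\frac1{2B},\qquad s=\lceil4n/B\rceil.$$
The definition of $\rho$ gives
$$h_*^r\le\min\{1,\epsilon/h_*\}\,\min\{1,(nh_*)^{-1/2}\}.$$
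Since $s\le5\max\{1,nh_*\}$, we get $h^{r+1}\sqrt s\le\sqrt5\min\{h_*,\epsilon\}$. Also $h_*/4\le h\le h_*$. We can therefore choose
$$A\asymp h^{r+1}\sqrt s\qquad\text{with}\qquad A\le\min\{h/4,\beta^p\}.$$
Moreover, $1/h_*\le\max\{n,1/\epsilon\}\le\alpha^{-\gamma}$, so $Bs\le4n+B\le M^{d-1}$. Select $B$ disjoint groups of $s$ cells each.

*The input distribution.* Let $g_0=\varphi(\cdot-\frac12)/\int\varphi$. This density is at least one on $[\frac14,\frac34]$, and it is $(r,C/2)$-smooth for large $C$. Divide $[\frac14,\frac34]$ into intervals $I_1,\dots,I_B$ of length $h$ with centers $y_j$. Put
$$\psi_j(y)=\kappa\,\varphi\big(2(y-y_j)/h\big),\qquad\kappa=c_8/\sqrt{\log(1/\alpha)},$$
where $c_8$ is small.

Define $\mathbf P_X$ as the sum of the following measures.

- For each cell of group $j$, the coordinate $x_1$ has subdensity $\psi_j/s$ and $x'$ is uniform on the core of that cell.
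- On the remaining part, $x'$ is uniform on $\{\Psi=0\}$ and $x_1$ has the nonnegative subdensity $g_0-\frac12\sum_j\big(\psi_j(\cdot-A)+\psi_j(\cdot+A)\big)$.

The total mass is one, and $\mathbf P_X$ does not depend on $F$. Let $\bar F_j$ be the mean of the signs $(-1)^{F(i)}$ in group $j$. The density of $Y$ is
$$g_F=g_0+\sum_{j=1}^B\bar F_j\Delta_j,\qquad\Delta_j=\tfrac12\big(\psi_j(\cdot-A)-\psi_j(\cdot+A)\big).$$
The function $\Delta_j$ is supported in $I_j$. Since $\int(y-y_j)\Delta_j(y)\,dy=A\int\psi_j\ge A\kappa h/4$, we have

$$\int|\Delta_j|\ge\kappa A/2.\tag{5}$$

Call $F$ *good* if $\max_j|\bar F_j|\le\sqrt{2\log(200B)/s}$. By Hoeffding's inequality, a uniform array is good with probability at least $0.99$. For good $F$ and $i\le\lceil r\rceil$, the $i$-th derivative of $g_F-g_0$ is bounded by
$$c\kappa Ah^{-i-1}\sqrt{\log(200B)/s}\le c\,c_8\,h^{r-i}.$$
As for (3), $g_F$ is then $(r,C)$-smooth if $c_8$ is small enough.

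*The lower bound.* Fix $u\in[-\frac12,\frac12]$, choose $j$ uniformly from $\{1,\dots,B\}$, and put $y=y_j+hu$. First let $F$ be uniform. Since $n\le Bs/4$, with probability at least $1/2$ the experiments leave $s'\ge s/2$ cells of group $j$ untouched.

Let $Z$ be the sum of their signs. Given the course of the experiments, $Z$ is symmetric with second moment $s'$ and fourth moment at most $3s'^2$. The Paley–Zygmund inequality and symmetry give
$$\mathbf P\{|Z-z|\ge\sqrt{s'}/2\}\ge3/32\qquad\text{for every }z\in\mathbb R.$$
Consequently the event
$$\Big\{F\text{ is good and }|\tilde g(y)-g_F(y)|\ge\frac{|\Delta_j(y)|}{3\sqrt s}\Big\}$$
has probability at least $3/64-1/100>1/30$.

Once all other randomness is fixed, a circuit of polynomial size decides this event from $F$. It computes the group means, runs the estimate as in Section 7.3, and compares the output with stored thresholds for the $s+1$ possible values of $\bar F_j$. By Lemma 3(a), the event has probability at least $1/40$ for $F=F_T$ and small $\alpha$, uniformly in $u$.

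Integrating over $u$ and using (5), we obtain
$$\max_{T:\,F_T\text{ good}}\mathbf E\int|\tilde g-g_{F_T}|\ge\frac{B\kappa A}{240\sqrt s}\ge c\kappa h^r\ge\frac{c_7\,\rho}{\sqrt{\log(1/\alpha)}}.\qquad\square$$

## References

Applebaum, B. and Lovett, S. (2018). Algebraic attacks against random local functions and their countermeasures. *SIAM J. Comput.* 47, 52–79.

Bakhvalov, N. S. (1959). On the approximate calculation of multiple integrals. *Vestnik Moskov. Univ.* 4, 3–18.

Bauer, B. and Kohler, M. (2019). On deep learning as a remedy for the curse of dimensionality in nonparametric regression. *Ann. Statist.* 47, 2261–2285.

Cesa-Bianchi, N., Long, P. M. and Warmuth, M. K. (1996). Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. *IEEE Trans. Neural Networks* 7, 604–619.

Chen, S., Gollakota, A., Klivans, A. R. and Meka, R. (2022). Hardness of noise-free learning for two-hidden-layer neural networks. arXiv:2202.05258.

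Daniely, A. and Vardi, G. (2021). From local pseudorandom generators to hardness of learning. arXiv:2101.08303.

Giles, M. B., Nagapetyan, T. and Ritter, K. (2015). Multilevel Monte Carlo approximation of distribution functions and densities. *SIAM/ASA J. Uncertain. Quantif.* 3, 267–295.

Goldreich, O. (2000). Candidate one-way functions based on expander graphs. ECCC TR00-090.

Goldreich, O., Goldwasser, S. and Micali, S. (1986). How to construct random functions. *J. ACM* 33, 792–807.

Götz, B., Kersting, S. and Kohler, M. (2021). Estimation of an improved surrogate model in uncertainty quantification by neural networks. *Ann. Inst. Statist. Math.* 73, 249–281.

Jain, A., Lin, H. and Sahai, A. (2021). Indistinguishability obfuscation from well-founded assumptions. *Proc. STOC 2021.*

Kennedy, M. C. and O'Hagan, A. (2001). Bayesian calibration of computer models. *J. R. Stat. Soc. B* 63, 425–464.

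Kersting, S. and Kohler, M. Estimation of an improved surrogate model in uncertainty quantification by neural networks. CRC 805, Technische Universität Darmstadt.

Kohler, M. and Krzyżak, A. (2017). Nonparametric regression based on hierarchical interaction models. *IEEE Trans. Inform. Theory* 63, 1620–1630.

Kohler, M. and Krzyżak, A. (2021). Estimation of a density using an improved surrogate model. *Electron. J. Statist.* 15, 650–690.

Sargsyan, K., Huan, X. and Najm, H. N. (2019). Embedded model error representation for Bayesian model calibration. *Int. J. Uncertain. Quantif.* 9, 365–394.

Siegel, A. (2004). On universal classes of extremely random constant-time hash functions. *SIAM J. Comput.* 33, 505–543.

Strong, M. and Oakley, J. E. (2014). When is a model good enough? Deriving the expected value of model improvement via specifying internal model discrepancies. *SIAM/ASA J. Uncertain. Quantif.* 2, 106–125.

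Valiant, L. G. (1984). A theory of the learnable. *Comm. ACM* 27, 1134–1142.

Wies, N., Levine, Y. and Shashua, A. (2023). Sub-task decomposition enables learning in sequence to sequence tasks. *Proc. ICLR 2023.*

Wu, Y. and Maggioni, M. (2026). The manifold-index model: provably and efficiently avoiding the statistical and computational curse of dimensionality. arXiv:2611.20275.
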